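# A SHARP THRESHOLD FOR APPROXIMATING SPIKE-AND-SLAB POSTERIOR MODES UNDER INCOHERENT DESIGNS

Claude

*Autonomous unpublished manuscript*

The Spike-and-Slab LASSO estimator is the global mode of a multimodal posterior. We determine when it can be approximated from data generated by a sparse Gaussian linear model. We consider $n$ observations, polynomially many predictors $p\ge n$, sparsity $s=\lfloor n^a\rfloor$ with $1/2<a<1$, and designs as incoherent as a Gaussian matrix. The prior has a sharp spike and a diffuse slab. Its complexity penalty $\Lambda$ is of order $\log n$ and exceeds $\log(p/s)$ by a constant factor. With $\delta$ the restricted isometry constant, we prove a computational transition at $\delta^2\Lambda=\pi$. At a fixed margin below it, iterative thresholding finds the support of the global mode up to $o(s)$ errors, with no beta-min condition. At a fixed margin above it, no polynomial-time algorithm does so uniformly over designs and signals unless $\mathrm{NP}=\mathrm{RP}$, although $\delta\to0$. There, the log-posterior can be maximized to within $o(s\sqrt\Lambda)$ in time $\exp\{(s^2/n)^{1+o(1)}\}$, and this exponent is optimal under the randomized exponential time hypothesis. The same results hold for $l_0$-penalized least squares. When the spike is sharp enough, the posterior distribution has a transition of the same form, with a smaller $\Lambda$. For a standard calibration and signals of $l_1$ norm at most $p$, there is consequently a range of designs where the bulk of the posterior can be located in polynomial time while locating its mode is NP-hard.

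*Key words and phrases.* Best subset selection, computational threshold, posterior mode, restricted isometry, spike-and-slab.

## 1. The global mode revisited

Continuous spike-and-slab priors owe much of their appeal to computation. They allow one to search for a posterior mode instead of exploring a distribution over models. In the normal means model, Ročková [20] showed that the global mode under the Spike-and-Slab LASSO (SS-LASSO) prior is (near) minimax, and that the posterior concentrates at the same rate. Both results are governed by a single number $\Lambda=\log[1/p^\star(0)]$, where $p^\star(0)$ is the share of the slab in the prior density at zero. Risk bounds for global modes in regression are given in [21, 26].

For normal means, the global mode is found one coordinate at a time. We study what happens under a vanishingly small departure from orthogonality. The data follow

$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\tag{1.1}$$

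where $X$ has $p$ columns of unit length and $\beta_0\in l_0[s;p]$, the set of vectors with at most $s$ nonzero entries.

Subset selection and concave penalized least squares are hard for worst-case inputs [4, 7, 14, 17]. Hardness is also known for data from (1.1) when the design has a small restricted eigenvalue [10, 27]. For independent Gaussian designs, there is evidence of hardness at sample sizes too small for the LASSO [9]. None of these results gives hardness for data from (1.1) with a restricted isometry constant tending to zero.

Positive results typically require a penalty whose concavity is dominated by the curvature of the loss [15], or a beta-min condition [28]. The first requirement fails for SS-LASSO priors with a sharp spike. The second excludes the coefficients whose selection is in doubt. Polynomial-time posterior samplers are available under other restrictions on the design, the signal or the sample size [12, 13, 25].

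This leaves two questions. How close to orthogonal must the design be for the global mode to be within reach on typical data? And is the mode in fact easier to locate than the posterior?

We answer the first question with an exact constant. Take $s=\lfloor n^a\rfloor$ with $1/2<a<1$, a prior calibrated as in (2.3) below, and designs with pairwise correlations at most $3\sqrt{\log p/n}$. Let $\delta$ be the restricted isometry constant of order $2s$. The critical value is

$$\delta^\star=\sqrt{\frac{\pi}{\log[1/p^\star(0)]}}.$$

Over designs with $\delta\le\kappa\delta^\star$, the support of the global mode can be found up to $o(s)$ errors in polynomial time if $\kappa<1$ (Theorem 3.1). The same task is NP-hard under randomized reductions if $\kappa>1$ (Theorem 4.1). The hard designs are column-normalized Gaussian matrices whose covariance is within $O(n^{-1/2})$ of the identity in every entry. On these designs $\beta_0$ is easily estimated at the rate $s\log n$, so the obstruction concerns the mode itself.

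The answer to the second question can be negative. The threshold for the mode depends on the height of the spike, while the threshold for the posterior depends only on its weight. For the calibration in Corollary 5.2 of [20], the mode becomes intractable first (Corollary 5.1).

Several ingredients come from earlier work. The constant in $\delta^\star$ corresponds to the zero-temperature critical point of the mean-field Ising model in a Gaussian field [22]. The coincidence of a uniqueness threshold with NP-hardness goes back to Sly [23]. The closest analogue of our result is the spectral threshold for sampling Ising models [6, 8], where large blocks of spins also serve as Boolean variables. We use low-complexity mean-field approximation in the spirit of [3, 16], and an embedding of $l_2$ into $l_1$, a device used in reductions by [19]. The new difficulty is that the reduction cannot choose the response. It must work for typical noise, with correlations at the level of sampling error, and all the way down to $\delta^\star$.

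Section 2 describes the setting. Sections 3 and 4 treat the mode below and above the threshold. Section 5 turns to the posterior, and Section 6 contains a discussion. The longer proofs are in the Appendix.

## 2. The spike-and-slab LASSO in regression

Under the SS-LASSO prior, the indicators $\gamma_1,\dots,\gamma_p$ are independent Bernoulli$(\theta)$. Given $\gamma$, the coefficients are independent Laplace variables, with rate $\lambda_1$ if $\gamma_i=1$ and rate $\lambda_0$ otherwise. Following [20], let

$$p^\star(x)=\frac1{1+(e^\Lambda-1)e^{-(\lambda_0-\lambda_1)|x|}},\qquad \Lambda=\log\Big[1+\frac{(1-\theta)\lambda_0}{\theta\lambda_1}\Big].$$

Up to a constant, the log-posterior is

$$\mathcal L(b)=-\tfrac12\|Y-Xb\|^2-\sum_{i}\rho(b_i),\qquad \rho(x)=\lambda_1|x|+\Lambda+\log p^\star(x).\tag{2.1}$$

A *global mode* $\widehat\beta$ is any maximizer of $\mathcal L$. Letting $\lambda_0\to\infty$ with $\Lambda$ fixed gives

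$$L(b)=-\tfrac12\|Y-Xb\|^2-\lambda_1\|b\|_1-\Lambda\|b\|_0\le\mathcal L(b).\tag{2.2}$$

All our results on modes also hold with $\mathcal L$ replaced by $L$. In that case $\lambda_1=0$ is allowed, which gives $l_0$-penalized least squares.

Throughout, we fix a rational $a\in(1/2,1)$ and $\eta_0>0$, and assume

$$\begin{gathered}s=\lfloor n^a\rfloor,\qquad n\le p\le n^{O(1)},\qquad \lambda_1\le1,\qquad\lambda_0-\lambda_1\ge\Lambda,\\ (1+\eta_0)\log(p/s)\le\Lambda=O(\log n).\end{gathered}\tag{2.3}$$

Thus $\Lambda$ is of order $\log n$. Put

$$J=\sqrt{2\Lambda},\qquad\Delta=J+\lambda_1.$$

Under an orthogonal design, the maximizer of $L$ is a thresholding rule with a jump of size $J$ at $\pm\Delta$.

**DEFINITION 2.1.** Let $A=X'X-I_p$ and $\delta=\max_{|T|\le2s}\|A_{TT}\|$, in operator norm. For fixed $\kappa>0$, the class $\mathcal D(\kappa)$ consists of the designs with unit columns such that

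$$\max_{i,j}|A_{ij}|\le\mu\equiv3\sqrt{\log p/n}\qquad\text{and}\qquad\delta\le\kappa\sqrt{\pi/\Lambda}.$$

The restriction $a>1/2$ is natural here. For $a<1/2$, the first inequality alone forces $\delta^2\Lambda\to0$.

The next notion will let us treat global modes, approximate maximizers and posterior draws together. Write $L^\star=\max L$, and let $\beta^\star$ be a maximizer of $L$.

**DEFINITION 2.2.** A vector $b$ is an *$\alpha$-mode* if $L(b)\ge L^\star-\alpha sJ-\|b\|_0$.

**LEMMA 2.1.** *For large $n$, every global mode is a $0$-mode. Any $b$ with $\mathcal L(b)\ge\max\mathcal L-\alpha sJ$ can be converted into an $\alpha$-mode in polynomial time.*

PROOF. As a function of one coordinate $x$, $\mathcal L$ equals $zx-x^2/2-\rho(x)$ plus a constant, where $z$ depends on the other coordinates. The function $\rho$ is concave on $[0,\infty)$, with $\rho(0)=0$, and $p^\star(1)\ge1/2$. Hence $\rho(x)\ge(\Lambda-\log2)|x|$ for $|x|\le1$.

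Suppose $0<|x|\le1$. If $|z|\le\Lambda/2$, replacing $x$ by $0$ strictly increases $\mathcal L$. If $|z|\ge\Lambda/4$, so does replacing $x$ by any number within $1$ of $z$, because $z^2/2-|z|-\Lambda-2>|z|$. One pass through the coordinates therefore removes all such entries without decreasing $\mathcal L$, and a global mode has none. A vector without such entries satisfies $L(b)\ge\mathcal L(b)-\|b\|_0\log2$. Finally, $\max\mathcal L\ge L^\star$. □

We use the following conventions. We write $S=\operatorname{supp}\beta_0$ and $\xi=X'\varepsilon$. For a vector $b$, we write $h=b-\beta_0$ and $U=\operatorname{supp}b\setminus S$. The restriction $b_T$ is padded with zeros when needed. "With high probability" means with probability tending to one. Such statements, and all $o(\cdot)$ terms, are uniform over the designs, signals and formulas considered. Constants $c,C>0$ may change from line to line and depend only on fixed parameters. We always take $n$ large.

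**LEMMA 2.2.** *Let $X\in\mathcal D(\kappa)$ and $\beta_0\in l_0[s;p]$. With high probability, every $\alpha$-mode $b$ with $\alpha\le1$ satisfies $\|h\|^2\le Cs\Lambda$ and*

$$[L^\star-L(b_S)]+c\Lambda|U|+c\|b_U\|^2\le\alpha sJ+Cs.$$

*In particular, $|U|=o(s)$ and $\|b_U\|^2=o(s\Lambda)$. Moreover, $\max\mathcal L\le L^\star+2s$.*

PROOF. See Appendix A.1. □

Our upper bounds count arithmetic operations and comparisons. Our lower bounds apply to randomized Turing machines that read binary digits of $X$ and $Y$ on demand. For the lower bounds, we assume that $p$, $\Lambda$ and $\lambda_1$ can be computed to $t$ digits in time polynomial in $n$ and $t$.

## 3. The global mode: Below the threshold

Define, coordinatewise,

$$H_t(z)=(z-\lambda_1\operatorname{sign}z)\,\mathbb I(|z|>t),\qquad H=H_\Delta.$$

Then $H(z)$ maximizes $\ell(x;z)=zx-x^2/2-\lambda_1|x|-\Lambda\mathbb I(x\ne0)$ over $x$. Expanding the square in (2.2) shows that, with $z=X'Y-Ab=\beta_0+\xi-Ah$,

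$$L(b+d)-L(b)=\sum_i[\ell(b_i+d_i;z_i)-\ell(b_i;z_i)]-\tfrac12d'Ad.\tag{3.1}$$

We use iterative thresholding [2] with a decreasing threshold, as in [18]. Start from $\beta^{(0)}=0$ and $t_0=\max(\Delta,\|X'Y\|_\infty)$, and set

$$\beta^{(k+1)}=H_{t_k}(X'Y-A\beta^{(k)}),\qquad t_{k+1}=\max(\Delta,t_k/2).\tag{3.2}$$

Stop $\lceil\log n\rceil$ steps after $t_k$ first equals $\Delta$, and call the result $\widetilde\beta$. The algorithm does not use $s$ or $\kappa$. It is a good estimator on either side of the threshold.

**LEMMA 3.1.** *Let $\kappa>0$, $X\in\mathcal D(\kappa)$ and $\beta_0\in l_0[s;p]$. With high probability, (3.2) stops after $O(\log(n+\|\beta_0\|))$ steps, and*

$$\|\widetilde\beta\|_0\le2s,\qquad\|\widetilde\beta-\beta_0\|^2\le Cs\Lambda,\qquad\max\mathcal L-\mathcal L(\widetilde\beta)\le Cs\sqrt\Lambda.$$

PROOF. See Appendix A.2.1. □

To compare $\widetilde\beta$ with the mode, we track the interference $v=(Ah)_S$ between coordinates. Let $w=(\beta_0+\xi)_S$ and $\bar H(x)=\mathsf EH(x+Z)$, where $Z\sim\mathcal N(0,1)$. Define the deterministic map

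$$\Psi(v)=A_{SS}[\bar H(\beta_{0S}-v)-\beta_{0S}],\qquad v\in\mathbb R^S.$$

The noise smooths the jump of $H$. With $\phi$ the standard normal density,

$$0\le\bar H'(x)=\mathsf P(|x+Z|>\Delta)+J\phi(\Delta-x)+J\phi(\Delta+x)\le\sqrt{\Lambda/\pi}+2.\tag{3.3}$$

Hence $\Psi$ is $(\kappa+2\delta)$-Lipschitz. This is the source of the constant $\pi$. The next lemma shows that this smoothing remains valid when $v$ depends on the noise.

**LEMMA 3.2.** *Let $X\in\mathcal D(\kappa)$, $\beta_0\in l_0[s;p]$, $\tau=1/\log n$ and $\mathcal V=\{(Ah)_S:\|h\|_1\le s\log n\}$. With high probability, for all $v\in\mathcal V$ and $t\ge\tau$,*

$$\#\{i\in S:\big||w_i-v_i|-\Delta\big|\le t\}\le12ts,\tag{3.4}$$

$$\|A_{SS}[H(w-v)-\beta_{0S}]-\Psi(v)\|\le C\sqrt{\tau s}.\tag{3.5}$$

PROOF. See Appendix A.2.2. □

**THEOREM 3.1.** *Assume (2.3). Let $\kappa<1$, $X\in\mathcal D(\kappa)$, $\beta_0\in l_0[s;p]$ and $0\le\alpha_n\to0$. With high probability, every $\alpha_n$-mode $b$, and in particular every global mode, satisfies*

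$$|\operatorname{supp}b\,\triangle\operatorname{supp}\widetilde\beta|=o(s),\qquad\|b-\widetilde\beta\|^2=o(s\Lambda).$$

*Moreover, $\max\mathcal L-\mathcal L(\widetilde\beta)=o(s\sqrt\Lambda)$.*

PROOF. See Appendix A.2.3. □

## 4. The global mode: Above the threshold

The randomized exponential time hypothesis (rETH) asserts that bounded-error algorithms for 3-SAT need exponential time. By the sparsification lemma [11], it rules out time $2^{o(k)}$ for formulas with $k$ clauses.

**THEOREM 4.1.** *Assume (2.3) and let $\kappa>1$. There are constants $c_1,C_1>0$ with the following property. Suppose that, for all large $n$, all $X\in\mathcal D(\kappa)$ and all $\beta_0\in l_0[s;p]$ with $\|\beta_0\|_1\le p$, an algorithm given $(X,Y)$ returns, with probability at least $1/2$, either*

(i) *a set $T$ with $|T\triangle\operatorname{supp}\widehat\beta|\le c_1s$ for some global mode $\widehat\beta$, or*

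(ii) *a vector $b$ with $\mathcal L(b)\ge\max\mathcal L-c_1s\sqrt\Lambda$.*

*If the algorithm runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in time $\exp\{s^2/[n(\log n)^{C_1}]\}$, then rETH is false.*

The probability is over the noise in (1.1) and the randomness of the algorithm. By Lemma 3.1, the order $s\sqrt\Lambda$ in (ii) cannot be increased. We prove the theorem after describing the hard instances.

### 4.1. Encoding a formula in a nearly orthogonal design

We use the quasilinear PCP theorem [1, 5] in the following form. There are constants $c_0,C_0>0$ and a polynomial-time map from 3-CNF formulas with $k$ clauses to 3-CNF formulas with at most $k(\log k)^{C_0}$ clauses, for large $k$. The map preserves satisfiability. If its input is unsatisfiable, every assignment violates at least a fraction $c_0$ of the output clauses.

Consider a formula with $N/6$ clauses of three literals each, where $N\le s^2/n$. Give clause $j$ six coordinates $e_{j1},\dots,e_{j6}$. Let $\mathcal E\subset\mathbb R^N$ be the subspace of vectors $e$ for which there are real numbers $y_0,y_1,\dots$ such that, for every $j$:

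- each of $e_{j1},e_{j2},e_{j3}$ equals $y_i$ or $-y_i$, according as the corresponding literal is variable $i$ or its negation;
- $e_{j4}=y_0$ and $e_{j1}+e_{j2}+e_{j3}=e_{j4}+e_{j5}+e_{j6}$.

A satisfying assignment gives a vector in $\mathcal E\cap\{\pm1\}^N$ with $y_0=1$, since the literals of each clause then sum to $-1$, $1$ or $3$.

Conversely, we *decode* $e\in\mathcal E$ by declaring variable $i$ true when $y_iy_0>0$. Suppose the six coordinates of a clause each differ by less than $1/6$ from a sign. Those signs satisfy the linear equation exactly, by integrality. The first three cannot all be opposite to the fourth, so the decoded assignment satisfies the clause.

Let $P$ be the orthogonal projector onto $\mathcal E$. Put $B=2\lfloor s/(4N)\rfloor$ and $m=NB$, so that $B\to\infty$ and $2m=(1-o(1))s$. Split $\{1,\dots,m\}$ into $N$ blocks of size $B$. Let $D$ be the $N\times m$ matrix whose $k$th row is supported on block $k$, where half of its entries equal $B^{-1/2}$ and half equal $-B^{-1/2}$. Let $\Gamma$ be an $m\times N$ standard Gaussian matrix.

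Fix a rational $g$ with $\sqrt{\pi/2}<g<\kappa\sqrt{\pi/2}$, and define

$$M=\frac{\Gamma PD}{\sqrt m},\qquad\Sigma=I_p-\frac{2g}{\Delta}\begin{pmatrix}0&M'&0\\M&0&0\\0&0&0\end{pmatrix},\qquad\beta_{0i}=\Delta\,\mathbb I(i\le2m).\tag{4.1}$$

Draw $n$ independent rows from $\mathcal N(0,\Sigma)$, normalize the columns to obtain $X$, and draw $Y$ from (1.1). The matrix $\Gamma$ spreads the constraints of the formula over all pairs of predictors from the two halves of $S$, so that no single correlation is large.

**LEMMA 4.1.** *With high probability, $\|\Sigma-I_p\|=o(1)$, all entries of $\Sigma-I_p$ are $O(n^{-1/2})$, $\|(X'X-\Sigma)_{SS}\|=o(1/J)$ and $X\in\mathcal D(\kappa)$.*

PROOF. See Appendix A.3.1. □

For a set $T$, let $\sigma=(\sigma_1,\sigma_2)\in\{\pm1\}^m\times\{\pm1\}^m$ equal $1$ on $S\cap T$ and $-1$ on $S\setminus T$. Let $u(T)=B^{-1/2}D\sigma_1\in[-1,1]^N$ be the vector of signed block averages.

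**PROPOSITION 4.1.** *There is $c_1>0$ such that, for a satisfiable formula, the following holds with high probability. Whenever $b$ is a $c_1$-mode and $|T\triangle\operatorname{supp}b|\le c_1s$, the assignment decoded from $Pu(T)$ violates less than a fraction $c_0$ of the clauses.*

PROOF. See Appendix A.3.2. □

PROOF OF THEOREM 4.1. Given a formula with $k$ clauses, apply the PCP map. Take the least $n$ with $s^2/n\ge6k(\log k)^{C_0}$, which is polynomial in $k$. Generate $(X,Y)$ from (4.1), rejecting if $\|\Sigma-I_p\|>1/2$, say. Note that $\|\beta_0\|_1\le s\Delta\le p$.

Run the algorithm for its allotted time $t$. In case (ii), convert its output by Lemma 2.1 and let $T$ be the resulting support. Decode $Pu(T)$, and accept if less than a fraction $c_0$ of the clauses is violated. The matrix $P$ is rational, so this step is exact.

An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1/2-o(1)$, by Lemmas 2.1 and 4.1 and Proposition 4.1.

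It remains to supply digits of $(X,Y)$. Outside an event of probability $o(1)$, the entries can be computed from random bits to accuracy $2^{-t-n}$ in time polynomial in $n$ and $t$. Each $X_{ij}$ is a coordinate of a uniform unit vector, and each $Y_i$ is conditionally normal with unit variance. Thus, with high probability, no entry is within $2^{-t-n+1}$ of a multiple of $2^{-t}$, and the first $t$ digits are exact.

The total time is polynomial in $n$ and $t$. This proves the first claim. The second follows with $C_1=C_0+1$, since then $\log t=O(k/\log k)$. □

**REMARK 4.1.** The reduction knows $\beta_0$ and $\Sigma$. The theorem therefore holds even for algorithms that are given both.

### 4.2. The cost of maximization

The exponent $s^2/n$ in Theorem 4.1 is the right one for task (ii), up to logarithmic factors.

**THEOREM 4.2.** *Assume (2.3). Let $\kappa>0$, $X\in\mathcal D(\kappa)$ and $\beta_0\in l_0[s;p]$. Given $s$ and $\widetilde\beta$, one can compute in $\exp\{C(s^2/n)\log^7n\}$ operations a vector $b$ such that, with high probability, $\max\mathcal L-\mathcal L(b)=o(s\sqrt\Lambda)$.*

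PROOF. See Appendix A.3.3. □

## 5. The threshold: The Bayesian perspective

We now consider the joint posterior of $(\beta,\gamma)$, identifying $\gamma$ with a subset of $\{1,\dots,p\}$. Fix $\lambda_1\in(0,1]$ and let $p\le\lambda_0\le\infty$, where $\lambda_0=\infty$ denotes a point mass. The weight $\theta$ may be fixed or random. Put

$$\Lambda_\theta=\begin{cases}\log[(1-\theta)/\theta]&\text{if }\theta\text{ is fixed},\\ \log(\nu/s)&\text{if }\theta\sim\mathrm{Beta}(1,\nu).\end{cases}$$

In Lemma 5.1 and Theorem 5.1, $\Lambda_\theta$ replaces $\Lambda$ in (2.3) and in the definitions of $L$, $J$, $\Delta$, $\mathcal D(\kappa)$ and $\widetilde\beta$. The earlier statements about $\alpha$-modes involve only $L$, so they continue to apply.

**LEMMA 5.1.** *Let $X\in\mathcal D(\kappa)$ and $\beta_0\in l_0[s;p]$, with $\|\beta_0\|_1\le\lambda_0$. With high probability, the posterior gives mass $1-o(1)$ to the event that*

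$$\beta_{\gamma\cap S}\text{ is a }J^{-1/2}\text{-mode},\qquad|\gamma\setminus S|=o(s),\qquad\|\beta-\beta_{\gamma\cap S}\|^2=o(s\Lambda_\theta).$$

PROOF. See Appendix A.4. □

**THEOREM 5.1.** *Assume (2.3) for $\Lambda_\theta$, and consider $X\in\mathcal D(\kappa)$ and $\beta_0\in l_0[s;p]$ with $\|\beta_0\|_1\le\lambda_0$.*

(i) *Let $\kappa<1$. With high probability, the posterior gives mass $1-o(1)$ to the event that $|\gamma\triangle\operatorname{supp}\widetilde\beta|=o(s)$ and $\|\beta-\widetilde\beta\|^2=o(s\Lambda_\theta)$.*

(ii) *Let $\kappa>1$. There is $c_2>0$ with the following property. Suppose that, for all large $n$ and all such $(X,\beta_0)$, the output $T$ of an algorithm can be coupled, given the data, with a posterior draw $\gamma$ so that $\mathsf P(|T\triangle\gamma|\le c_2s)\ge1/2$. Then both conclusions of Theorem 4.1 hold.*

PROOF. Part (i) combines Lemma 5.1 and Theorem 3.1. For (ii), take $c_2=c_1/2$. By Lemma 5.1, with probability at least $1/2-o(1)$, $T$ is within $c_1s$ of the support of a $c_1$-mode. The reduction of Section 4.1 then applies unchanged. □

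Part (ii) covers any sampler whose expected total variation error is at most $1/2$.

For fixed $\theta$ and finite $\lambda_0$, we have $\Lambda=\Lambda_\theta+\log(\lambda_0/\lambda_1)+o(1)$. The mode and the posterior of the same prior thus have different thresholds.

**COROLLARY 5.1.** *Let $s$ and $p$ be as in (2.3). Take $\theta=1/(p+1)$, $\lambda_0=p$ and a fixed rational $\lambda_1\in(0,1]$. Fix $r\in(\pi/2,\pi)$. Consider the designs with unit columns, $\max_{i,j}|A_{ij}|\le\mu$ and $\delta^2\le r/\log p$, and the signals in $l_0[s;p]$ with $\|\beta_0\|_1\le p$.*

*Uniformly over this class, the posterior of $\gamma$ concentrates within $o(s)$ of a set computable in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the support of a global mode to within $o(s)$, with probability at least $1/2$, uniformly over the same class.*

PROOF. Here $\Lambda_\theta=\log p$ and $\Lambda=(2+o(1))\log p$, and both satisfy (2.3) for some $\eta_0>0$. Apply Theorem 5.1(i) with $\kappa^2=r/\pi$, and Theorem 4.1 with any $\kappa^2\in(1,2r/\pi)$. □

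## 6. Discussion

The quantity $p^\star(0)$, which controls the risk of the SS-LASSO, also determines how much correlation its computation can tolerate. The maximal concavity $(\lambda_0-\lambda_1)^2/4$ of the penalty does not enter the threshold. What matters is the slope of the thresholding rule after it has been averaged over the noise.

The results have limits. Below the threshold we locate the mode and the posterior up to $o(s)$ coordinates. We do not compute the mode exactly, or sample in total variation. The hard signals lie at the selection threshold, and Theorem 4.1 is not a lower bound for estimating $\beta_0$. Designs with independent Gaussian entries lie below the threshold, so we obtain no hardness result for them. The critical case $\kappa=1$ is not covered.

## APPENDIX

We use standard Gaussian and random matrix bounds [24]. In particular, if $f$ is $l$-Lipschitz and $\zeta$ is a standard Gaussian vector, then $\operatorname{Var}f(\zeta)\le l^2$ and $\mathsf P(f(\zeta)>\mathsf Ef(\zeta)+t)\le e^{-t^2/(2l^2)}$. We work on the high-probability event where $\|\varepsilon\|\le2\sqrt n$ and $\|\xi_S\|\le2\sqrt s$. Recall that $\delta\le C/J$.

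### A.1. Proofs of Section 2

Splitting vectors into blocks of size $s$ shows that, for any integer $K$,

$$|x'Ay|\le K\delta\|x\|\|y\|\qquad\text{if }\|x\|_0,\|y\|_0\le Ks.\tag{A.1}$$

For an arbitrary $h$, let $V$ index its $s$ largest entries in absolute value. Cut the others, in decreasing order, into blocks of size $s$. The norms of these blocks sum to at most $\|h\|_1/\sqrt s$, so

$$\|h_V\|^2=\langle Xh_V,Xh\rangle-h_V'Ah\le\|h_V\|\big(\sqrt{1+\delta}\,\|Xh\|+\delta\|h_V\|+\delta\|h\|_1/\sqrt s\big).$$

Thus $\|h_S\|_1\le\sqrt s\|h_V\|\le2\sqrt s\|Xh\|+2\delta\|h\|_1$, and

$$\|\beta_0\|_1-\|b\|_1\le2\|h_S\|_1-\|h\|_1\le4\sqrt s\|Xh\|-\tfrac12\|h\|_1.\tag{A.2}$$

**LEMMA A.1.** *There are constants $\eta\in(0,1)$ and $K$, and random weights $\omega_U>0$ for $U\subset S^c$, such that the following holds with high probability. First,*

$$\sum_U(1+|U|/s)^{|U|}\omega_U\le e^{Cs},\tag{A.3}$$

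$$\|\xi_U\|^2\le(1-\eta)J^2|U|+Cs\qquad\text{for all }U\subset S^c\text{ with }|U|\le s.\tag{A.4}$$

*Second, with $\mathcal K=\{b:|U|\le Ks,\ \|h\|^2\le Ks\Lambda\}$,*

$$L(b)\le L^\star+\log\omega_U-2s\Lambda-c(\Lambda|U|+\|Xh\|^2)-\tfrac{\lambda_1}2\|h\|_1\quad\text{for }b\notin\mathcal K,\tag{A.5}$$

$$L(b)\le L(b_S)+\log\omega_U+Cs-c(\Lambda|U|+\|b_U\|^2)\quad\text{for }b\in\mathcal K.\tag{A.6}$$

PROOF. Let $2Q_U$ be the squared norm of the projection of $\varepsilon$ onto the span of the columns in $S\cup U$. By (2.3), we can choose $\eta$ so small that, with $r=(1+\eta)/(1-\eta)$,

$$r\log\frac{2ep}{\sqrt\eta\,s}\le(1-\eta)\Lambda.$$

Define

$$\omega_U=e^{(1+\eta)Q_U-(1-\eta)\Lambda|U|},\qquad x_U=\Big[\frac{\sqrt\eta\,(s+|U|)}{2ep}\Big]^{|U|}e^{(1-\eta)Q_U}.$$

We have $\mathsf Ee^{(1-\eta)Q_U}\le\eta^{-(s+|U|)/2}$ and $\binom pj\le(ep/j)^j$. Hence $\mathsf E\sum_Ux_U\le2e^s\eta^{-s/2}$. By Markov's inequality, $\sum_Ux_U^r\le(\sum_Ux_U)^r\le e^{Cs}$ with high probability.

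The choice of $\eta$ gives $x_U^r\ge(1+|U|/s)^{|U|}\omega_U$, which proves (A.3). Then (A.4) follows from $\|\xi_U\|^2\le2(1+\delta)Q_U$ and $\omega_U\le e^{Cs}$.

For any fixed $C'$ and all $x\ge0$,

$$(\sqrt{2Q_U}+C'\sqrt s)x-\tfrac12x^2-\Lambda|U|\le\log\omega_U+Cs-\tfrac\eta8(\Lambda|U|+x^2).\tag{A.7}$$

By (A.2), $L(b)-L(\beta_0)$ is at most the left side of (A.7), with $x=\|Xh\|$ and $C'=4$, plus $s\Lambda-\lambda_1\|h\|_1/2$. For $b\notin\mathcal K$, (A.1) gives $\Lambda|U|+\|Xh\|^2\ge Ks\Lambda/2$. Taking an integer $K\ge128/\eta$ yields (A.5).

For $b\in\mathcal K$,

$$L(b)-L(b_S)\le\langle\varepsilon,Xb_U\rangle-h_S'Ab_U-\tfrac12\|Xb_U\|^2-\Lambda|U|.$$

By (A.1), $\|Xb_U\|^2\ge\|b_U\|^2/2$ and $|h_S'Ab_U|\le C\sqrt s\|Xb_U\|$. Now (A.7), with $x=\|Xb_U\|$, gives (A.6). □

PROOF OF LEMMA 2.2. Since $\log\omega_U\le Cs$ and $\|b\|_0\le s+|U|$, (A.5) shows that every $\alpha$-mode with $\alpha\le1$ lies in $\mathcal K$. The displayed bound then follows from (A.6). Finally, the proof of Lemma 2.1 gives $\mathcal L(\widehat\beta)\le L(\widehat\beta)+\|\widehat\beta\|_0\le L^\star+2s$. □

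### A.2. Proofs of Section 3

**A.2.1. Proof of Lemma 3.1.** We first bound the contribution of the coordinates outside $S$.

**LEMMA A.2.** *Assume (A.4). Let $t\ge\Delta$, and let $v\in\mathbb R^p$ satisfy $\|v_V\|\le C't\sqrt s/J$ whenever $|V|\le s$. Then $b=H_t(\beta_0+\xi-v)$ satisfies $|U|\le Cs/J^2$ and $\|b_U\|\le Ct\sqrt s/J$, where $C$ depends on $C'$.*

PROOF. Choose $V\subset U$ of size $\min(s,|U|)$. By (A.4),

$$t\sqrt{|V|}\le\|(\xi-v)_V\|\le\sqrt{1-\eta}\;t\sqrt{|V|}+Ct\sqrt s/J.$$

Hence $|V|\le Cs/J^2<s$, so $V=U$. The same display bounds $\|b_U\|\le\|(\xi-v)_U\|$. □

Write $h^{(k)}=\beta^{(k)}-\beta_0$. We claim that $\beta^{(k)}$ has at most $s$ nonzero entries outside $S$, and that $\|h^{(k)}\|\le4t_k\sqrt s$. For $k=0$, this follows from $(1-\delta)\|\beta_0\|\le\|(X'Y)_S\|+\|\xi_S\|$.

Given the claim for $k$, (A.1) shows that Lemma A.2 applies to $v=Ah^{(k)}$. Since $|H_t(z)-z|\le t$,

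$$\|h^{(k+1)}\|\le t_k\sqrt s+\|\xi_S\|+Ct_k\sqrt s/J\le2t_k\sqrt s\le4t_{k+1}\sqrt s.$$

This proves the claim, and with it the first two bounds of the lemma. The number of steps follows from $\|X'Y\|_\infty\le\|Y\|\le2\|\beta_0\|+2\sqrt n$.

Let $\widetilde\beta^-$ be the iterate preceding $\widetilde\beta$, and let $d=\beta^\star-\widetilde\beta$. Each $\widetilde\beta_i$ maximizes $\ell(\,\cdot\,;(X'Y-A\widetilde\beta^-)_i)$. Therefore (3.1) and (A.1) give

$$L^\star-L(\widetilde\beta)\le-d'A(\widetilde\beta-\widetilde\beta^-)-\tfrac12d'Ad\le C\delta\|d\|\big(\|d\|+\|\widetilde\beta-\widetilde\beta^-\|\big).\tag{A.8}$$

By Lemma 2.2, this is at most $CsJ$. The last bound follows from $\mathcal L\ge L$ and $\max\mathcal L\le L^\star+2s$. □

**A.2.2. Proof of Lemma 3.2.** We use Maurey's sampling argument. Put $R=s\log n$ and $k=\lceil2R^2\mu^2\tau^{-2}\log(4p)\rceil$. Let $\mathcal G$ be the set of averages of $k$ vectors, each of which is zero or $\pm R$ times a coordinate vector. Then

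$$\log|\mathcal G|\le C(s^2/n)\log^7n=o(\tau^4s).\tag{A.9}$$

Any $h$ with $\|h\|_1\le R$ is the mean of a random vector of this type. Hoeffding's inequality for $k$ independent copies, with a union bound over the $p$ coordinates, shows that

$$\|Ah-Ax\|_\infty\le\tau\quad\text{for some }x\in\mathcal G.\tag{A.10}$$

Fix $x\in\mathcal G$ and put $\bar v=(Ax)_S$. The vector $w$ is Gaussian, with unit variances and covariance of norm at most $2$.

For $t=2^j\tau\le1$, let $\psi$ be the $(1/t)$-Lipschitz function that equals $1$ within $2t$ of $\pm\Delta$ and vanishes at distance $3t$ or more. The sum $\sum_i\psi(w_i-\bar v_i)$ has mean at most $5ts$ and is $(\sqrt s/t)$-Lipschitz in $w$. It therefore exceeds $6ts$ with probability at most $e^{-t^4s/4}$. A union bound over $x$ and $j$, followed by (A.10) and rounding $t$ upward, proves (3.4). The bound is trivial for $t\ge1/2$.

Let $\widetilde H$ agree with $H$ except within $\tau$ of $\pm\Delta$, where it interpolates linearly. It is $(J/\tau)$-Lipschitz. Consider

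$$f(w)=\|A_{SS}[\widetilde H(w-\bar v)-\mathsf E\widetilde H(w-\bar v)]\|.$$

The variance bound, applied to each coordinate, gives $\mathsf Ef^2\le2(J/\tau)^2s^2\mu^2=o(\tau s)$. Also, $f$ is $(C/\tau)$-Lipschitz. Hence $\mathsf P(f>2\sqrt{\tau s})\le e^{-c\tau^3s}$. By (A.9), $f\le2\sqrt{\tau s}$ for all $x\in\mathcal G$ with high probability.

Finally, let $v\in\mathcal V$ and $\|v-\bar v\|_\infty\le\tau$. The entries of $H(w-v)-\widetilde H(w-\bar v)$ are at most $\tau$ in size, except where $w_i-v_i$ is within $2\tau$ of $\pm\Delta$. There they are at most $2J$. By (3.4), this vector has norm at most $CJ\sqrt{\tau s}$. By (3.3), the entries of $\mathsf E\widetilde H(w-\bar v)-\bar H(\beta_{0S}-v)$ are $O(J\tau)$. Multiplying both errors by $\|A_{SS}\|\le C/J$ proves (3.5). □

**A.2.3. Proof of Theorem 3.1.** The map $\Psi$ is a contraction, with constant bounded away from one. Let $v^\star$ be its fixed point. Since $|\bar H(x)-x|\le\Delta$, we have $\|\Psi(0)\|\le C\sqrt s$, and so $\|v^\star\|\le C\sqrt s$.

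*The iterates.* Let $v^{(k)}=(Ah^{(k)})_S$. Once $t_k=\Delta$, we have $v^{(k)}\in\mathcal V$, $\|v^{(k)}\|\le C\sqrt s$ and $\beta^{(k+1)}_S=H(w-v^{(k)})$. By Lemma A.2, the part of $\beta^{(k+1)}$ outside $S$ has $o(s)$ nonzero entries and norm $O(\sqrt s)$. Thus (3.5) gives

$$\|v^{(k+1)}-\Psi(v^{(k)})\|=o(\sqrt s).$$

It follows that the interference vectors producing $\widetilde\beta^-$ and $\widetilde\beta$ are both within $o(\sqrt s)$ of $v^\star$.

*The modes.* By Lemma 2.2, it suffices to consider $b$ supported on $S$, with $\|h\|\le CJ\sqrt s$ and $L^\star-L(b)\le\alpha sJ$, where $\alpha=\alpha_n+C/J$. Put

$$v=A_{SS}h\in\mathcal V,\qquad z=w-v,\qquad d=H(z)-b,\qquad r_i=\ell(H(z_i);z_i)-\ell(b_i;z_i)\ge0.$$

Then $\|d\|\le CJ\sqrt s$. Replace each $b_i$, $i\in S$, by $H(z_i)$ independently with probability $\sqrt\alpha$. Since $A$ has zero diagonal, (3.1) shows that the expected gain in $L$ is $\sqrt\alpha\sum_ir_i-\alpha d'Ad/2$. The gain cannot exceed $\alpha sJ$, so

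$$\sum_ir_i\le C\sqrt\alpha\,sJ.\tag{A.11}$$

Call $i$ a *mismatch* if exactly one of $b_i$ and $H(z_i)$ is zero. Write $b_i^\circ=(|z_i|-\lambda_1)_+\operatorname{sign}z_i$. There are three cases in which $d_i$ can be nonzero:

- If both are nonzero, then $r_i\ge d_i^2/2$.
- If $b_i=0\ne H(z_i)$, then $r_i=(d_i^2-J^2)/2$.
- If $b_i\ne0=H(z_i)$, then $|b_i^\circ|\le J$ and $r_i\ge[J^2-(b_i^\circ)^2+(b_i-b_i^\circ)^2]/2$.

In all cases, $d_i^2\le4r_i+2J^2\,\mathbb I(i\text{ is a mismatch})$. At a mismatch, $r_i\ge(J/2)\min(\big||z_i|-\Delta\big|,J)$.

Apply (3.4) with $t=\alpha^{1/4}$. By (A.11), there are at most $C\alpha^{1/4}s$ mismatches, and $\|d\|^2=o(sJ^2)$. Now (3.5) gives $\|v-\Psi(v)\|\le\delta\|d\|+C\sqrt{\tau s}=o(\sqrt s)$. Hence $\|v-v^\star\|=o(\sqrt s)$.

*The comparison.* Let $v,\bar v\in\mathcal V$ with $\|v-\bar v\|=o(\sqrt s)$. By (3.4), the supports of $H(w-v)$ and $H(w-\bar v)$ differ in at most $12ts+\|v-\bar v\|^2/t^2$ places. This is $o(s)$ if $t\to0$ slowly enough. The entries of the two vectors differ by at most $|v_i-\bar v_i|$, plus $J$ at these places. Their squared distance is therefore $o(sJ^2)$.

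This proves the first two assertions, for $\widetilde\beta^-$ as well as for $\widetilde\beta$. Applying them to $b=\beta^\star$ in (A.8) proves the third. □

### A.3. Proofs of Section 4

**A.3.1. Proof of Lemma 4.1.** Since $N=o(m)$ and $DD'=I_N$, we have $\|M\|\le\|\Gamma\|/\sqrt m\le1+o(1)$ with high probability. Thus

$$\|\Sigma-I_p\|\le(g+o(1))\sqrt{2/\Lambda},\qquad\text{where }g\sqrt2<\kappa\sqrt\pi.$$

The entries of $\Gamma P$ are centered normal with variance at most one. With high probability they are all at most $3\sqrt{\log n}$ in size. The entries of $\Sigma-I_p$ are then at most $C\sqrt{\log n}/(\Delta\sqrt{mB})\le C\sqrt N/s\le Cn^{-1/2}$.

Let $\widehat\Sigma$ be the sample second-moment matrix of the rows. Standard covariance bounds and a union bound give

$$\max_{|T|\le2s}\|(\widehat\Sigma-\Sigma)_{TT}\|\le C\sqrt{s\log p/n}=o(1/J).$$

By Bernstein's inequality, each off-diagonal entry of $\widehat\Sigma-\Sigma$ exceeds $2.5\sqrt{\log p/n}$ in size with probability at most $p^{-3}$. The diagonal entries of $\widehat\Sigma$ are $1+O(\sqrt{\log p/n})$, so normalizing the columns preserves the required bounds. □

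**A.3.2. Proof of Proposition 4.1.** We reduce $L$ to a function of the support, and then to a function of the block averages.

*Reduction to supports.* Let $b$ be supported on $S$, let $\sigma$ encode its support, and put $y=(\mathbf 1-\sigma)/2$. Write $h=-\Delta y+r$, where $r$ is supported on $\operatorname{supp}b$.

Consider $L(b)-L(\beta_0)$ apart from the term $-h'Ah/2$. A dropped coordinate contributes

$$-\Delta\xi_i-\Delta^2/2+\lambda_1\Delta+\Lambda=-\Delta\xi_i+\lambda_1^2/2.$$

A retained coordinate contributes at most $(|\xi_i|+1)|r_i|-r_i^2/2$. Also, $|\Delta y'Ar|\le C\sqrt s\|r\|$ and $|r'Ar|\le\delta\|r\|^2$. Maximizing over $r$ gives

$$L(b)-L(\beta_0)\le-\Delta\xi_S'y-\tfrac12\Delta^2y'A_{SS}y+Cs.\tag{A.12}$$

For each $\sigma$, equality holds up to $O(s)$ at $r=0$.

Write $\xi_S=(I+A_{SS})^{1/2}\zeta$. Here $\zeta=(\zeta_1,\zeta_2)$ is standard Gaussian and independent of $(\Gamma,X)$. With high probability, $\|\xi_S-\zeta\|=o(\sqrt s)$. We have $M\mathbf 1=0$ by construction, and $\|M'\mathbf 1\|\le\|\Gamma'\mathbf 1\|/\sqrt m=o(\sqrt s)$ with high probability.

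By Lemma 4.1, the right side of (A.12) therefore equals, up to a term that does not depend on $\sigma$,

$$\tfrac\Delta2\,\Xi(\sigma)+o(sJ),\qquad\Xi(\sigma)=\zeta_1'\sigma_1+\zeta_2'\sigma_2+g\,\sigma_2'M\sigma_1,$$

uniformly in $\sigma$. By Lemma 2.2, the support of any $c_1$-mode satisfies

$$\Xi(\sigma)\ge\max\Xi-2c_1s-o(s).\tag{A.13}$$

*Reduction to block averages.* Write $\|u\|_N=\|u\|/\sqrt N$. Fix $u=B^{-1/2}D\sigma_1$. Then $M\sigma_1=\Gamma Pu/\sqrt N$, and the maximum over $\sigma_2$ of the last two terms of $\Xi$ is $\|\zeta_2+g\Gamma Pu/\sqrt N\|_1$.

The matrix $[\zeta_2,\Gamma]$ is standard Gaussian. For a fixed unit vector $x$, the quantity $m^{-1}\|[\zeta_2,\Gamma]x\|_1$ deviates from $\sqrt{2/\pi}$ by more than $t$ with probability at most $2e^{-mt^2/2}$. The unit sphere has a $t$-net of size $(3/t)^{N+1}$, and $N=o(m)$. Hence, with high probability and uniformly in $u$,

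$$m^{-1}\|\zeta_2+g\Gamma Pu/\sqrt N\|_1=G(\|Pu\|_N^2)+o(1),\qquad G(q)=\sqrt{\tfrac2\pi(1+g^2q)}.$$

Next, multiply the entries of $\zeta_1$ in block $k$ by the corresponding signs in $D$, and let $F_k$ be their empirical distribution function. Given $u_k$, the largest possible contribution of this block to $\zeta_1'\sigma_1$ is

$$B\int_0^1F_k^{-1}(t)\operatorname{sign}\big(t-\tfrac{1-u_k}2\big)\,dt.$$

With the normal distribution function $\Phi$ in place of $F_k$, the integral equals $W(u_k^2)$, where

$$W(q)=2\phi\big(\Phi^{-1}(\tfrac{1+\sqrt q}2)\big),\qquad0\le q\le1.$$

For every $u_k$, the error is at most $\int_0^1|F_k^{-1}-\Phi^{-1}|$. Its mean tends to zero as $B\to\infty$. By Markov's inequality, its average over $k$ is $o(1)$ with high probability.

Consequently, the maximum of $\Xi/m$ over all $\sigma$ with block averages $u$ is, uniformly in $u$,

$$F(u)+o(1),\qquad F(u)=G(\|Pu\|_N^2)+\frac1N\sum_kW(u_k^2).\tag{A.14}$$

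*The maximizers of $F$.* The power series of the inverse error function has nonnegative coefficients, and it gives

$$W'(q)=-\frac{\Phi^{-1}((1+\sqrt q)/2)}{2\sqrt q}=-\frac12\sqrt{\frac\pi2}\Big(1+\frac{\pi q}{12}+\cdots\Big).$$

Thus $W''\le-1/8$, and $W'(q)\to-\infty$ as $q\to1$. The function $G$ is concave and increasing, with $G'(0)=g^2/\sqrt{2\pi}$. The condition $g^2>\pi/2$ says exactly that $G'(0)+W'(0)>0$. Therefore $G+W$ has a unique maximizer $q^\star\in(0,1)$. Call the maximum $F^\star$.

Bound $G$ by its tangent at $q^\star$, and $W$ by its tangent minus $(q-q^\star)^2/16$. Using $G'(q^\star)=-W'(q^\star)$ and $\|Pu\|_N^2=\|u\|_N^2-\|u-Pu\|_N^2$, we obtain

$$F(u)\le F^\star-G'(q^\star)\|u-Pu\|_N^2-\frac1{16N}\sum_k(u_k^2-q^\star)^2.\tag{A.15}$$

Since the formula is satisfiable, $\mathcal E$ contains a sign vector $x^\star$, and $F(\sqrt{q^\star}x^\star)=F^\star$. Rounding this vector to feasible block averages changes each entry by at most $2/B$, and changes $F$ by $o(1)$. Hence $\max\Xi\ge m(F^\star-o(1))$.

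*Decoding.* Let $b$ be a $c_1$-mode and $u=u(\operatorname{supp}b)$. By (A.13) and (A.14), $F(u)\ge F^\star-5c_1$. Let $x\in\{\pm1\}^N$ be the sign vector of $u$, with zeros assigned either sign. Since $(u_k^2-q^\star)^2\ge q^\star(|u_k|-\sqrt{q^\star})^2$, (A.15) gives

$$\|u-Pu\|_N^2+\|u-\sqrt{q^\star}x\|_N^2\le Cc_1.$$

If $|T\triangle\operatorname{supp}b|\le c_1s$, then $\|u(T)-u\|_N^2\le4c_1s/m$. Therefore $\|Pu(T)/\sqrt{q^\star}-x\|_N^2\le C_2c_1$, where $C_2$ depends only on $g$.

At most $36C_2c_1N$ coordinates of $Pu(T)/\sqrt{q^\star}$ differ from those of $x$ by $1/6$ or more. Every clause without such a coordinate is satisfied, and decoding is unaffected by positive scaling. As there are $N/6$ clauses, any $c_1<\min\{1,c_0/(216C_2)\}$ will do. □

**A.3.3. Proof of Theorem 4.2.** Evaluate $L$ at $H(X'Y-A\widetilde\beta-Ax)$ for each $x\in\mathcal G$, and return the best vector. The cost follows from (A.9).

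By Lemmas 2.2 and 3.1, $\|\beta^\star-\widetilde\beta\|_1\le CsJ\le R$. By (A.10), one of the candidates is $b=H(z+e)$, where $z=X'Y-A\beta^\star$ and $\|e\|_\infty\le\tau$. Put $d=b-\beta^\star$.

Lemmas 2.2 and A.2 show that, outside $S$, $d$ has $o(s)$ nonzero entries and norm $O(\sqrt s)$. Each $\beta_i^\star$ maximizes $\ell(\,\cdot\,;z_i)$. Hence $|d_i|\le\tau$, unless $z_i$ is within $\tau$ of $\pm\Delta$, in which case $|d_i|\le2J$. By (3.4), $\|d\|^2=o(sJ^2)$.

Since $b_i$ maximizes $\ell(\,\cdot\,;z_i+e_i)$, (3.1) gives

$$L^\star-L(b)\le\tau\|d\|_1+\tfrac12|d'Ad|=o(sJ).$$

The conclusion follows from $\mathcal L\ge L$ and $\max\mathcal L\le L^\star+2s$. □

### A.4. Proofs of Section 5

We prove Lemma 5.1, writing $\Lambda$ for $\Lambda_\theta$. Let $\pi(T)$ be the prior probability that $\gamma=T$, and put $U=T\setminus S$. Then

$$e^{-s}2^{-|T|}\le e^{\Lambda|T|}\frac{\pi(T)}{\pi(\varnothing)}\le e^{|U|}(1+|U|/s)^{|U|},\qquad\pi(\varnothing)\ge2^{-p}.\tag{A.16}$$

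For fixed $\theta$, the middle term equals one. For the beta prior, (2.3) gives $\nu\ge p$. With $k=|T|$, the ratio $\pi(T)/\pi(\varnothing)=k!/\prod_{i=1}^k(p+\nu-i)$ then lies between $k!/(2\nu)^k$ and $k!/\nu^k$. Now use $e^{-s}\le k!/s^k\le(1+|U|/s)^{s+|U|}$.

Write $\beta=b+\beta^{\rm sp}$, where $b=\beta_\gamma$ is the slab part. We use the unnormalized posterior obtained by multiplying the prior by $e^{-\|Y-X\beta\|^2/2}/\pi(\varnothing)$. Let $\mathcal Z$ be its total mass.

*The denominator.* Restrict to $\gamma=\operatorname{supp}\beta^\star$, a set of size at most $2s$, and to $b$ in the unit cube centered at $\beta^\star$. Apply Jensen's inequality, with $b$ uniform on this cube and $\beta^{\rm sp}$ drawn from its prior. Together with (A.16), this gives

$$\mathcal Z\ge e^{L^\star-Cs}.\tag{A.17}$$

*The spike.* If $\lambda_0=\infty$, then $\beta^{\rm sp}=0$. Otherwise, (A.17) and $L^\star\ge L(\beta_0)$ give $\mathcal Z\ge e^{-3n-\|\beta_0\|_1}\ge e^{-4\lambda_0}$. Under the prior, $\mathsf Ee^{\lambda_0\|\beta^{\rm sp}\|_1/2}\le2^p$. The posterior probability that $\|\beta^{\rm sp}\|_1>12$ is thus at most $4^pe^{-2\lambda_0}\to0$.

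On the complementary event, with $h=b-\beta_0$,

$$-\tfrac12\|Y-X\beta\|^2\le-\tfrac12\|Y-Xb\|^2+24\sqrt n+12\|Xh\|.$$

Integrate out $\beta^{\rm sp}$ over this event, and recall that $\sqrt n\le s$. The unnormalized density of $(\gamma,b)$ at $(T,b)$ is at most

$$(\lambda_1/2)^{|T|}(1+|U|/s)^{|U|}\exp\{L(b)+|U|+Cs+12\|Xh\|\}.\tag{A.18}$$

*The slab.* For $b\notin\mathcal K$, insert (A.5) into (A.18). The terms $|U|$ and $12\|Xh\|$ are absorbed by the negative terms of (A.5). So is the factor

$$\int(\lambda_1/2)^{|T|}e^{-\lambda_1\|h_T\|_1/2}\,db=2^{|T|}\le2^{s+|U|},$$

apart from $2^s$. Sum over the at most $2^s$ choices of $T\cap S$, and then over $U$ using (A.3). The mass outside $\mathcal K$ is at most $e^{L^\star-2s\Lambda+Cs}=o(\mathcal Z)$.

For $b\in\mathcal K$, we have $|U|+\|Xh\|\le Cs$. For each $T$, the set $\mathcal K\cap\mathbb R^T$ lies in a ball of radius $\sqrt{Ks\Lambda}$ and dimension $O(s)$, so its volume is at most $e^{Cs\log J}$. By (A.6) and (A.3), the part of $\mathcal K$ on which

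$$[L^\star-L(b_S)]+\Lambda|U|+\|b_U\|^2>s\sqrt J$$

has mass at most $\exp\{L^\star+Cs\log J-cs\sqrt J\}=o(\mathcal Z)$. The reverse inequality, together with $\|\beta^{\rm sp}\|_1\le12$, gives all three assertions. □
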